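# An exact series for reversible binding of many diffusing ions to a saturable, cooperative calcium sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A synaptic vesicle fuses after several calcium ions have bound to a sensor with a few cooperative sites. Reva, DiGregorio and Grebenkov computed exactly the probability that one ion, diffusing among linear buffers, is bound to a spherical sensor. To treat many ions, they gave the sensor an unlimited capacity. Here we remove that assumption. For any number $N$ of ions, any number of sites and arbitrary finite state-dependent rate constants, we express the occupancy probabilities and the distribution of the fusion time as a series built from two single-ion functions. We prove that it converges at all times. Its leading term is a mass-action Markov chain, and its $k$-th correction consists of integrals of dimension at most $2k$, whatever $N$. If an explicit rebinding parameter is below $1/2$ on a finite time window, the convergence on that window is geometric, uniformly in $N$. For the reference parameters of the original model, this covers at least 20 ms. For a single site without fusion, and a rebinding parameter below $3-2\sqrt2$, the error bound depends on that parameter alone.

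## Introduction

Neurotransmitter release begins when calcium ions enter a presynaptic terminal through voltage-gated channels. The ions diffuse over tens of nanometers, are captured and released by buffers, and occasionally reach the sensor of a docked vesicle. In standard kinetic schemes this sensor has five sites, and its rate constants change as the sites fill [1]. The ions therefore interact through the sensor, although they move independently. An ion that leaves the sensor may also return to it, so the number of bound ions is not a Markov process. These effects have mostly been studied by comparing particle simulations with mass-action equations [2,3].

Reva, DiGregorio and Grebenkov [4] solved the one-ion problem with reversible binding and any number of buffers. From their occupancy probability $P(t,r)$, they estimated the probability that at least one of $N$ ions is bound as $1-(1-P(t,r))^N$. This formula assumes unlimited capacity. It departs from their simulations at high occupancy and cannot describe cooperativity. They left open saturation, cooperativity, and the distribution of the first time $\mathbb T_K$ at which $K$ ions are bound together.

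Parts of this problem have been treated elsewhere. For one saturable site, Agmon [5] studied the exact hierarchy of many-body diffusion equations. An iterative solution gave the long-time asymptotics [6], and accurate closure approximations are available [7]. For independently binding particles, Lawley and Madrid [8] approximated $\mathbb T_K$ by a birth–death chain. Grebenkov and Kumar found its exact distribution for $K=N$ [9] and an approximation for general $K$, noting that the exact solution remained open for $1<K<N$ [10]. Recently, Grebenkov [11] derived an exact recursion in $N$ for particles coupled through a surface whose reactivity depends on their total exposure. In that model the reactions are irreversible.

Here we solve the model of Ref. [4] with a saturable, cooperative sensor by a convergent series. It contains the single-ion solution as the case $N=1$, and it gives the law of $\mathbb T_K$ for all $K$ and $N$. When rebinding is weak enough, we bound the truncation error independently of $N$, and hence at any level of saturation. To our knowledge, neither a convergent solution of this generality nor such bounds were available. The method borrows three ideas: centered correlation functions of particle systems [12], hierarchies for a small system coupled to a bath with memory [13], and majorants of Kirkwood–Salsburg type [14].

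## Results

### Model of a saturable sensor

We keep the geometry and transport of Ref. [4]. Ions diffuse in the shell $\rho<|\boldsymbol x|<R$ of volume $V$, whose outer wall is reflecting. We also allow $R=\infty$. A free ion has diffusion coefficient $D_0>0$. It binds to buffer $i=1,\dots,M$ at rate $k_{0i}>0$ and is released at rate $k_{i0}>0$. While buffered, it has diffusion coefficient $D_i\ge0$ and is reflected by the sensor.

The state $\mathcal N_t$ of the sensor starts at $0$ and follows the scheme

$$
0\underset{\gamma_1}{\overset{\theta_0k_{\rm on}}{\rightleftarrows}}1\underset{\gamma_2}{\overset{\theta_1k_{\rm on}}{\rightleftarrows}}\cdots\underset{\gamma_K}{\overset{\theta_{K-1}k_{\rm on}}{\rightleftarrows}}K\overset{k_f}{\longrightarrow}K+1 .\tag{1}
$$

In state $n\le K$ there are $n$ bound ions, and $K+1$ denotes the fused vesicle. In state $n$, each free ion obeys the Robin condition of Ref. [4] with binding constant $\theta_nk_{\rm on}$. An ion that unbinds restarts from the sensor surface in the free state.

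We assume $0<k_{\rm on}<\infty$, $0\le\theta_n\le1$, and finite $\gamma_n,k_f\ge0$. Rates absent from (1) are zero. We write $\gamma=\max_n\gamma_n$ and $\kappa=k_{\rm on}/N_A$, where $N_A$ is the Avogadro number. The five-site scheme of Ref. [1] is a special case.

The $N$ ions are released in the free state at time $0$ and radius $r$. Theorems 1–3 also hold for independent, identically distributed release times and positions, after averaging the function $a$ below over them. We seek the row vector $\boldsymbol\pi(t)$ with components $\pi_n(t)=\mathbb P\{\mathcal N_t=n\}$, or equivalently

$$
P_{N,n}(t)=\mathbb P\{\mathcal N_t\ge n\},\qquad 1\le n\le K+1. \tag{2}
$$

Thus $P_{N,K+1}$ is the distribution function of the fusion time. Setting $\gamma_K=0$ makes $P_{N,K}$ the distribution function of $\mathbb T_K$.

### Exact occupancy probability for $N$ interacting ions

Let $g(t,r)$ be the surface-averaged concentration of free calcium at a *reflecting* sensor, produced by one ion started at radius $r$. Transport enters the solution only through

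$$
a(t)=\kappa g(t,r),\qquad b(t)=\kappa g(t,\rho),\qquad h(u,s)=b(s-u)-a(s)\quad(u<s). \tag{3}
$$

For finite $R$ and any number of buffers, Section I of the Supplementary Information (SI) gives

$$
g(t,r)=\sum_{j\ge0}\varphi_j(r)\varphi_j(\rho)\,\big[e^{t(\mathsf S-\lambda_j\mathsf D)}\big]_{00}. \tag{4}
$$

Here $(\lambda_j,\varphi_j)$ are the normalized radial Neumann eigenpairs of $-\Delta$ in the shell, $\mathsf S$ is the generator of buffer exchange, and $\mathsf D=\operatorname{diag}(D_i)$.

The sensor enters through matrices indexed by $0,\dots,K+1$. Their nonzero entries are

$$
A_{n,n+1}=-A_{nn}=B_{nn}=\theta_n,\qquad U_{n,n-1}=\gamma_n,\qquad (L_m)_{nn}=(N-m-n)_+ ,
$$

where $x_+=\max(x,0)$. Let $Q$ be the generator of the unbinding and fusion steps of (1), and set

$$
Q_m(t)=Q+a(t)L_mA,\qquad W_m(t)=U-a(t)L_mB .
$$

Then $Q_m$ generates the mass-action chain for $N-m$ ions. We denote its transition matrix from time $u$ to time $t$ by $\Pi_m(u,t)$, and the unit row vectors by $\mathbf e_n$.

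For $\mathbf s=(s_1,\dots,s_m)$, let $\mathbf s^j$ be $\mathbf s$ with $s_j$ removed. We define row vectors $C_m^{(k)}(t;\mathbf s)$ for $t\le\min\mathbf s$. They vanish unless $0\le m\le\min(k,N)$, and in that range

$$
\begin{aligned}
C_m^{(k)}(t;\mathbf s)={}&\delta_{k0}\,\mathbf e_0\Pi_0(0,t)+\int_0^t\Big\{C_{m+1}^{(k)}(u;u,\mathbf s)A\\
&+\sum_{j=1}^m h(u,s_j)\Big[C_{m-1}^{(k-1)}(u;\mathbf s^j)W_{m-1}(u)-C_m^{(k-1)}(u;u,\mathbf s^j)B\Big]\Big\}\Pi_m(u,t)\,du .
\end{aligned}\tag{5}
$$

This recursion is explicit: for each $k$, one proceeds downward in $m$. The vector $\boldsymbol\pi^{(k)}=C_0^{(k)}$ is a finite sum of integrals of dimension at most $2k$, each containing $k$ factors $h$.

**Theorem 1.** *For every $N$, $K$ and $M$, and all parameters allowed above,*

$$
\boldsymbol\pi(t)=\sum_{k=0}^\infty\boldsymbol\pi^{(k)}(t)\qquad(t\ge0). \tag{6}
$$

*The convergence is faster than geometric: $\sup_{t\le T}\sum_kz^k\|\boldsymbol\pi^{(k)}(t)\|_1<\infty$ for all finite $z,T>0$.*

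The first two terms are $\boldsymbol\pi^{(0)}(t)=\mathbf e_0\Pi_0(0,t)$ and

$$
\boldsymbol\pi^{(1)}(t)=\int_0^t\!ds\int_0^s\!du\;h(u,s)\,\boldsymbol\pi^{(0)}(u)\,W_0(u)\,\Pi_1(u,s)\,A\,\Pi_0(s,t). \tag{7}
$$

In this correction, an ion is added to or removed from the vicinity of the sensor at time $u$, which changes the binding rate at a later time $s$.

The choice $\theta_n=1$ and $\gamma_n=nk_{\rm off}$ for $n<K$, with $\gamma_K=0$, gives the law of $\mathbb T_K$ sought in Refs. [4,10].

### Accuracy for arbitrarily many ions

Theorem 1 does not say how many terms are needed as $N$ grows. To quantify this, put $\hat h(u,s)=|h(u,s)|\exp\int_u^sa$. For $T\le\infty$, the *rebinding parameter* $\varepsilon_T$ is the smallest constant such that

$$
\int_0^s\hat h(u,s)f(u)\,du\le\varepsilon_Tf(s)\quad\text{for }f=1,\ f=a,\text{ and almost every }s\le T. \tag{8}
$$

It is a single-ion quantity, independent of $N$, $K$, $\theta_n$, $\gamma_n$ and $k_f$. Let $P^{[k]}_{N,n}$ be the approximation of (2) obtained from the first $k$ terms of (6).

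**Theorem 2.** *Let $\eta>1$ and $q=2\eta(\eta+1)/(\eta-1)^2$. If $q\varepsilon_T<1$, then for every sensor (1), all $N,k\ge1$ and $t\le T$,*

$$
\big|P_{N,n}(t)-P^{[k]}_{N,n}(t)\big|\le\eta^{\,n-1}\exp\Big(2\eta\gamma t+K\!\int_0^ta\Big)\,(q\varepsilon_T)^k . \tag{9}
$$

*Since $q\to2$ as $\eta\to\infty$, the series converges geometrically and uniformly in $N$ on every finite window $[0,T]$ with $\varepsilon_T<1/2$.*

For a sensor without fusion, the growth of the prefactor with time can be removed in the following cases.

**Theorem 3.** *Let $k_f=0$. The following bounds hold for all $N$, all $k$ and $t\le T\le\infty$.*

*(a) For a single site ($K=1$, $\theta_0=1$) with any unbinding rate, $|\pi_1^{(k)}(t)|\le c_k\varepsilon_T^k$. Here $c_k=1,1,3,11,45,\dots$ are the little Schröder numbers:*

$$
\sum_{k\ge0}c_kx^k=\frac{2}{1+x+\sqrt{1-6x+x^2}},\qquad 0\le x<3-2\sqrt2\approx0.1716 . \tag{10}
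$$

*(b) For any $K$, suppose that $\gamma>0$ and that $\theta_0,\dots,\theta_{K-1}$ and $\gamma_1/\gamma,\dots,\gamma_K/\gamma$ are all at least $\vartheta>0$. Then $\|\boldsymbol\pi^{(k)}(t)\|_1\le(C\varepsilon_T)^k$, with $C=2+24e^3K!\,(K/\vartheta)^K$.*

### Size of the rebinding parameter

Let $\mu=\kappa/(4\pi\rho D_0)$ be the dimensionless reactivity of Ref. [4]. Put $D_*=\max_{i\ge0}D_i$ and $\tau=\kappa D_*T/(D_0V)$, with $\tau=0$ if $R=\infty$. The following estimates are proved in the SI.

**Proposition 4.** *Consider simultaneous release at radius $r$, with any number of buffers.*

*(a) For finite $R$ and $T$, one has $\int_0^Ta\le\mu\rho/r+\tau$ and $\varepsilon_T\le(2\mu+\tau)e^{\mu\rho/r+\tau}$.*

*(b) For $R=\infty$, one has $\int_0^\infty a\le\mu\rho/r$ and $\varepsilon_\infty\le\mu(1+\rho/r)e^{\mu\rho/r}$.*

*(c) For finite $R$, with geometry and buffers fixed, $\varepsilon_\infty=O(\kappa)$ as $\kappa\to0$.*

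The reference parameters of Ref. [4] are $\rho=5$ nm, $r=20$ nm, $R=300$ nm, $D_0=0.22\ \mu{\rm m}^2{\rm ms}^{-1}$ and $k_{\rm on}=635\ {\rm mM}^{-1}{\rm ms}^{-1}$. They give $\mu\approx0.0763$ and $\kappa/V\approx0.00932\ {\rm ms}^{-1}$. The bounds below hold for any mixture of buffers with $D_i\le D_0$, including ATP, EGTA and fixed buffers.

| Domain | Time window | Bound on $\varepsilon_T$ |
|---|---|---|
| $R=300$ nm | 1 ms | 0.167 |
| $R=300$ nm | 20 ms | 0.42 |
| $R=\infty$ | all times | 0.098 |

Theorem 2 applies in every row, in particular to the cooperative five-site sensor. In the last row, Theorem 3(a) shows that one, two, three and four terms give the single-site occupancy to within $0.15$, $0.05$, $0.02$ and $0.01$, respectively. These errors hold for every $N$, $t$ and $k_{\rm off}$.

### Comparison with the unlimited-capacity formula

Consider a single site without fusion, with $\theta_0=1$ and $\gamma_1=k_{\rm off}>0$. The leading term $y=\pi_1^{(0)}$ solves

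$$
y'=Na(t)(1-y)-k_{\rm off}\,y,\qquad y(0)=0. \tag{11}
$$

Fix a finite geometry and the buffers, and let $\kappa\to0$. By Theorem 3(a) and Proposition 4(c), the error of (11) is $O(\kappa)$, and the error of $k$ terms is $O(\kappa^k)$, uniformly in $N$ and $t$.

The formula $1-(1-P(t,r))^N$ has no such property. Let $g_\infty=\lim_{t\to\infty}g(t,r)$, and choose $N$ so that $N\kappa g_\infty/k_{\rm off}\to5/2$. The long-time value of (11) then tends to $5/7$. Since $P(\infty,r)=\kappa g_\infty/(\kappa g_\infty+k_{\rm off})$ [4], the long-time value of that formula tends to $1-e^{-5/2}$. Its worst-case error therefore exceeds $0.2$ for all small $\kappa$.

### Influx through stochastic channels

**Corollary 5.** *Let free ions enter according to a Poisson process in time and position, with finite mean number. Let $\alpha(t)$ be $\kappa$ times their mean free concentration at a reflecting sensor. Theorems 1–3 remain true if $(N-m-n)_+a$ is replaced by $\alpha$, the test function $f=a$ in (8) by $f=\alpha$, and every other $a$ by $0$. For every such influx, $\varepsilon_T\le2\mu+\tau$.*

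In the channel model of Ref. [4], the influx is Poisson once the gating history is given. The bound $2\mu+\tau$ does not depend on that history, or on the number and positions of the channels. The resulting error estimates therefore survive averaging over channel openings.

## Discussion and Conclusion

The two single-ion functions that solve the problem of Ref. [4] also determine the many-ion problem with saturation, cooperativity and fusion. The size of the corrections to mass-action kinetics is controlled by $\varepsilon_T$, which does not grow with $N$. This is why the expansion remains valid when the sensor saturates. The constant $q$ in Theorem 2 can be taken arbitrarily close to $2$, and an example with Poisson influx shows that it cannot be taken below $1$ (see Methods).

The proofs of Theorems 1–3 use only the renewal structure of binding attempts. In the setting of Ref. [10], no attempt is rejected before $\mathbb T_K$, and the rebinding times are independent and identically distributed. Theorem 1 therefore gives the law of $\mathbb T_K$ in the general domains considered there as well.

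Several limitations remain. The solution is an infinite series, and the cost of its terms grows with their order. For highly reactive sensors it still converges, but we have no rate that is uniform in $N$. The constants in Theorems 2 and 3(b) are too large to certify a low-order truncation for the five-site sensor at physiological parameters, whereas the single-site constants are directly usable. Finally, as in Ref. [4], the buffers are assumed not to saturate.

## Methods

### Binding attempts and clocks

Let every unbound ion make *attempts* at the rate, per unit of boundary local time in the free state, that corresponds to the constant $k_{\rm on}$. An attempt is accepted with probability $\theta_n$ when the sensor is in state $n$. By thinning, this produces the Robin condition with constant $\theta_nk_{\rm on}$.

The first attempt of an ion has the first-binding density $\psi_1$ of Ref. [4]. After a rejected attempt or an unbinding, the ion is free and on the sensor. By rotational symmetry and the strong Markov property, the delay until its next attempt is independent of the past and has the rebinding density $\psi$.

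Each unbound ion thus carries a *clock* $c$, which rings at the time $\zeta_c$ of its next attempt. A new clock is set after each rejection and each unbinding. The densities may have total mass below one, in which case $\zeta_c=\infty$ is possible.

An ion that is always rejected moves with a reflecting sensor. Its mean rate of attempts is $a(t)$, or $b(t)$ if it starts on the sensor. Hence

$$
a=\psi_1+\psi_1*b,\qquad b=\psi+\psi*b, \tag{12}
$$

where $*$ is convolution in time. Both functions are locally integrable, being renewal densities. Binding only delays later attempts, so the mean number of events in a bounded interval is finite.

From now on, all time variables lie in a fixed finite interval $[0,T]$, and $\nu=Na+\gamma$. Relations between densities hold almost everywhere.

### Hierarchy of correlation functions

To each clock we attach the signed measure

$$
Y_c(ds)=\delta_{\zeta_c}(ds)+\big[b(s-\zeta_c)-a(s)\big]ds,
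$$

with $b=0$ at negative arguments. The definition and (12) give three facts.

1. An initial clock has $\mathbb EY_c=0$.
2. A clock set at time $u$ has conditional mean $h(u,s)\,ds$ on $s>u$, given the past and the other clocks.
3. A clock ringing at time $u$ has $Y_c(ds)=h(u,s)\,ds$ on $s>u$.

Define

$$
Z_m(t;d\mathbf s)=\mathbf e_{\mathcal N_t}\sum Y_{c_1}(ds_1)\cdots Y_{c_m}(ds_m),
$$

where the sum is over ordered $m$-tuples of distinct clocks running at time $t$. This measure changes only at events, and $Z_{N+1}=0$. By fact 1 and independence, $\mathbb EZ_m(0)=0$ for $m\ge1$.

Consider the mean jump measure

$$
\Gamma_m(du,d\mathbf s)=\mathbb E\sum_{\text{event times }t}\delta_t(du)\,\big[Z_m(t;d\mathbf s)-Z_m(t-;d\mathbf s)\big]\quad\text{on }u<\min\mathbf s .
$$

It is finite, because the $Y_c$ have uniformly bounded total variation and the mean number of events is finite. It also has a density. Indeed, every event time or ringing time equals $0$ or an earlier event time, plus its own independent delay, which has a density. For each of the countably many orders of events, the map from delays to times is triangular with unit diagonal. Distinct finite times therefore have a joint density.

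Set

$$
C_m(t;\mathbf s)=\delta_{m0}\mathbf e_0+\int_0^t\Gamma_m(u,\mathbf s)\,du\qquad(t\le\min\mathbf s).
$$

Then $C_0=\boldsymbol\pi$ and

$$
\int\sup_{t\le\min\mathbf s}\|C_m(t;\mathbf s)\|_1\,d\mathbf s<\infty . \tag{13}
$$

Summing the jumps shows that $C_m(t;\cdot)$ is the density of $\mathbb EZ_m(t)$ on $\min\mathbf s>t$. In the same way, $C_{m+1}(u;u,\mathbf s)$ is the density of $\mathbb EZ_{m+1}(u-;du,d\mathbf s)$ on $u<\min\mathbf s$.

At an event, let $\Sigma_m(d\mathbf s)$ be the sum in $Z_m$ restricted to the clocks that neither ring nor are set at that event. Let $J_m(u;\mathbf s)$ be the density of

$$
\mathbb E\sum_{\text{attempt times }t}\delta_t(du)\,\mathbf e_{\mathcal N_{t-}}\Sigma_m(d\mathbf s).
$$

A clock running just before $u$ has $\zeta_c\ge u$, so that $\delta_{\zeta_c}(du)=Y_c(du)+a(u)\,du$. In state $n\le K$, there are $N-m-n$ clocks outside a given $m$-tuple. Therefore

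$$
J_m(u;\mathbf s)=C_{m+1}(u;u,\mathbf s)+a(u)\,C_m(u;\mathbf s)L_m \tag{14}
$$

in the components $n\le K$. The component $K+1$ is annihilated by $A$ and $B$ and will not be needed.

Facts 2 and 3 give the conditional mean jump of $Z_m$ at an event occurring at time $u$ in state $n$:

| Event | Mean jump of $Z_m$ on $\min\mathbf s>u$ |
|---|---|
| Rejected attempt | $0$ |
| Accepted attempt | $(\mathbf e_{n+1}-\mathbf e_n)\Sigma_m-\mathbf e_n\sum_jh(u,s_j)\,ds_j\,\Sigma_{m-1}(d\mathbf s^j)$ |
| Unbinding | $(\mathbf e_{n-1}-\mathbf e_n)\Sigma_m+\mathbf e_{n-1}\sum_jh(u,s_j)\,ds_j\,\Sigma_{m-1}(d\mathbf s^j)$ |
| Fusion | $(\mathbf e_{K+1}-\mathbf e_K)\Sigma_m$ |

Weighting these jumps by the acceptance probabilities and the rates, we find

$$
\Gamma_m=C_mQ+J_mA+\sum_jh(u,s_j)\big[C_{m-1}(u;\mathbf s^j)U-J_{m-1}(u;\mathbf s^j)B\big].
$$

Substituting (14) gives the closed hierarchy

$$
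\partial_tC_m=C_mQ_m+C_{m+1}(t;t,\mathbf s)A+\sum_{j=1}^mh(t,s_j)\big[C_{m-1}(t;\mathbf s^j)W_{m-1}-C_m(t;t,\mathbf s^j)B\big] \tag{15}
$$

for $0\le m\le N$, with $C_m(0;\cdot)=\delta_{m0}\mathbf e_0$ and $C_{N+1}=0$. Recursion (5) is the integral form of (15), sorted by powers of $h$.

To recover the single-ion solution, take $N=K=\theta_0=1$ and $k_f=0$. Write $C_0=(1-P,P,0)$ and $C_1=(y,0,0)$. Then (15) reads

$$
P'=a(1-P)-k_{\rm off}P+y(t;t),\qquad \partial_ty(t;s)=-h(t,s)P'(t).
$$

Hence $P'=a-k_{\rm off}P-b*P'$. By (12), the Laplace transform is $\tilde P=\tilde\psi_1/[p+k_{\rm off}(1-\tilde\psi)]$, which is the solution of Ref. [4].

### A majorant for the series

For a row vector $x$, write $[x]_n=x_0+\dots+x_n$. Fix $\eta>1$ and $z>0$, and put $\xi=(\eta+1)/(\eta-1)$.

**Lemma 6.** *Let $v\ge0$ be integrable on $[0,T]$ and satisfy*

$$
z\xi\int_0^s\hat h(u,s)\,(Na+\eta\gamma+v)(u)\,du\le v(s). \tag{16}
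$$

*Define*

$$
w(t,s)=z\xi\int_0^t|h(u,s)|\,e^{\int_u^ta}(Na+\eta\gamma+v)(u)\,du,\qquad
\Lambda(t)=\int_0^t\big[\eta\gamma+Ka+(\xi v-Na)_+\big].
$$

*Then, with $\Omega_m=e^{\Lambda(t)}\prod_{j=1}^mw(t,s_j)$,*

$$
\sum_kz^k\big|[C_m^{(k)}(t;\mathbf s)]_n\big|\le\eta^n\,\Omega_m\qquad(0\le n\le K+1). \tag{17}
$$

*Proof.* We prove (17) for the sums over $k\le k_0$. We use induction on $k_0$ and, for fixed $k_0$, downward induction on $m$. The claim is trivial for $k_0=-1$ and for $m>\min(k_0,N)$.

Let $\beta_n$ be the upward rate of $Q_m$ in state $n$. By (5), the functions $y_n=[C_m^{(k)}]_n$ satisfy

$$
\partial_ty_n=\beta_n(y_{n-1}-y_n)+\gamma_{n+1}(y_{n+1}-y_n)+f_n^{(k)},\qquad y_{-1}=0, \tag{18}
$$

where $f_n^{(k)}$ is $[\,\cdot\,]_n$ applied to the braces in (5). The off-diagonal coefficients are nonnegative, so the homogeneous system has a nonnegative propagator. It therefore suffices to show that $\eta^n\Omega_m$ is a supersolution of (18) with source $\sum_{k\le k_0}z^k|f_n^{(k)}|$. It dominates the initial data because $\eta^n\ge1$.

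A bound $\eta^n\Omega$ on the cumulative sums gives the bound $(1+\eta^{-1})\eta^n\Omega$ on the $n$-th component. We also have

$$
[xA]_n=-\theta_nx_n,\qquad w(t,t)\le v(t),\qquad (1+\eta^{-1})\sum_{i\le n}\eta^i\le\xi\eta^n.
$$

The induction hypothesis thus bounds the source by

$$
\theta_n(1+\eta^{-1})\,v\,\eta^n\Omega_m+\eta^ne^{\Lambda}\sum_jz\xi\,|h(t,s_j)|\,(Na+\eta\gamma+v)\prod_{i\ne j}w(t,s_i).
$$

By the definition of $w$, the second term equals $\eta^n[\partial_t\Omega_m-(\Lambda'+ma)\Omega_m]$. The homogeneous part of (18), applied to the sequence $\eta^n$, is at most $\eta^n[\eta\gamma-(1-\eta^{-1})\beta_n]$. It remains to check that

$$
\eta\gamma-(1-\eta^{-1})\beta_n+\theta_n(1+\eta^{-1})v\le\Lambda'+ma .
$$

For $n\ge K$ this holds because $\theta_n=0$. For $n<K$ we have $\beta_n\ge\theta_n(N-m-K)a$. The left side is then at most

$$
\eta\gamma+(m+K)a+\theta_n(1-\eta^{-1})(\xi v-Na)\le\Lambda'+ma. \qquad\blacksquare
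$$

### Convergence to the exact solution

*Proof of Theorem 1.* We have $\hat h(u,s)\le e^{\int_0^Ta}[b(s-u)+a(s)]$. Since $a$ and $b$ are integrable on $[0,T]$,

$$
\sup_u\int_u^Te^{-\lambda(s-u)}[b(s-u)+a(s)]\,ds\longrightarrow0\qquad(\lambda\to\infty).
$$

For any $z$, the Volterra operator in (16) therefore has norm below one on $L^1([0,T],e^{-\lambda s}ds)$ when $\lambda$ is large. Its Neumann series provides an integrable $v\ge0$ satisfying (16). Lemma 6 with $m=0$ then gives the stated rate of convergence.

Now take $z=1$, and note that $w(t,s)\le v(s)$ for $t\le s$. The sums $\sum_kC_m^{(k)}$ thus satisfy (13). By dominated convergence, they solve the integral form of (15). It remains to show that such a solution is unique.

Let $\Delta_m$ be the difference of two solutions, and suppose that it vanishes for $t\le t_0$. Let $I=[t_0,t_0+\ell]\cap[0,T]$. Let $\chi=1$ on $I$, and $\chi=\ell/T$ at later times. Put

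$$
X_m=\int_{(t_0,T]^m}\ \sup_{t\in I,\ t\le\min\mathbf s}\|\Delta_m(t;\mathbf s)\|_1\prod_j\chi(s_j)\,d\mathbf s,\qquad
\omega=\sup_{u\in I}\int_u^T|h(u,s)|\chi(s)\,ds .
$$

The $X_m$ are finite by (13), and $\omega\to0$ as $\ell\to0$, uniformly in $t_0$. On row vectors with the $\ell^1$ norm, the matrices $\Pi_m$, $A$, $B$ and $W_m$ have norms at most $1$, $2$, $1$ and $\nu$. The integral form of (15) gives

$$
X_m\le2X_{m+1}+m\omega\Big(X_{m-1}\int_0^T\nu+X_m\Big),\qquad X_{N+1}=0 .
$$

Hence $X=\max_m4^mX_m$ satisfies $X\le X/2+N\omega\,(1+4\int_0^T\nu)\,X$. This forces $X=0$ for a small $\ell$ that does not depend on $t_0$. Starting from $t_0=0$, finitely many such steps cover $[0,T]$. $\blacksquare$

*Proof of Theorem 2.* Note that $q=\xi(\xi+1)$. Take $z=1/(q\varepsilon_T)>1$ and $v=(Na+\eta\gamma)/\xi$. By (8), the left side of (16) is at most $z(\xi+1)\varepsilon_T(Na+\eta\gamma)=v$. Lemma 6 applies, with $\Lambda'=2\eta\gamma+Ka$.

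The rows of $A$ sum to zero, so the components of $\boldsymbol\pi^{(l)}$ sum to zero for $l\ge1$. The error in (9) is therefore

$$
\Big|\sum_{l\ge k}[\boldsymbol\pi^{(l)}(t)]_{n-1}\Big|\le z^{-k}\eta^{n-1}e^{\Lambda(t)}. \qquad\blacksquare
$$

### Bounds that do not grow with time

*Proof of Theorem 3.* Since $k_f=0$, we discard the state $K+1$. Induction in (5) shows that $C_m^{(k)}$ is supported on the states $n\le N-m$.

Suppose that a norm gives probability vectors length at most one and has the following two properties. First,

$$
\|(xW_{m-1}(u)-x'B)\Pi_m(u,t)\|\le\nu(u)\|x\|+\|x'\|. \tag{19}
$$

Second, for $m<N$ and $x$ supported on $n\le N-m-1$,

$$
e^{-m\int_u^ta}\,\|xA\Pi_m(u,t)\|\le d(u,t)\|x\|,\qquad\text{with}\quad\int_0^t\nu(u)\,d(u,t)\,du\le\Theta . \tag{20}
$$

Put $\bar w(t,s)=\int_0^t|h(u,s)|e^{\int_u^ta}\nu(u)\,du$. For $u\le t\le s$, it satisfies

$$
\bar w(t,t)\le\varepsilon_T\nu(t),\qquad \bar w(u,s)\le e^{-\int_u^ta}\,\bar w(t,s),\qquad\partial_t\bar w(t,s)\ge|h(t,s)|\nu(t). \tag{21}
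$$

We claim that

$$
\|C_m^{(k)}(t;\mathbf s)\|\le c_{k,m}\,\varepsilon_T^{\,k-m}\prod_j\bar w(t,s_j),
$$

where $c_{0,0}=1$, $c_{k,m}=0$ for $m>k$, and otherwise

$$
c_{k,m}=\Theta\,c_{k,m+1}+\mathbf 1_{m\ge1}\,(c_{k-1,m-1}+c_{k-1,m}). \tag{22}
$$

This follows by induction in the order used for (5). The term containing $A$ contributes $\Theta c_{k,m+1}$, by (20) and the first two inequalities of (21). By (19) and (21), the rest of the integrand has norm at most

$$
(c_{k-1,m-1}+c_{k-1,m})\,\varepsilon_T^{\,k-m}\,\partial_u\prod_j\bar w(u,s_j).
$$

Integration in $u$ proves the claim. It remains to choose the norm.

*(a)* Take $\|x\|=\max(|x_0|,|x_1|)$. The vector $xW_{m-1}-x'B$ is a multiple of $\mathbf e_0$, with coefficient at most $\nu\|x\|+\|x'\|$ in absolute value. This gives (19). Moreover,

$$
xA\Pi_m(u,t)=x_0(\mathbf e_1-\mathbf e_0)\,e^{-\int_u^t[(N-m)a+\gamma]} .
$$

Thus (20) holds with $d=e^{-\int_u^t\nu}$ and $\Theta=1$.

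By (22), $c_{k,0}$ counts paths from $0$ to $0$ on the nonnegative integers. They have up, down and level steps, with no level step at height $0$, and exactly $k$ steps that are up or level. If level steps at height $0$ are allowed, the generating function $F$ satisfies $F=1+xF+xF^2$. Decomposing a path into excursions gives $\sum_kc_{k,0}x^k=1/(1-xF)$, which is (10).

*(b)* Take the $\ell^1$ norm, for which (19) is immediate. The vector $xA$ has zero sum and norm at most $2\|x\|_1$. It is supported on $\{0,\dots,n_*\}$, where $n_*=\min(K,N-m)$, and this set is invariant under $\Pi_m$.

Going backward from $t$, cut time into blocks on which $\int\nu=3$. On each complete block, at least one of $\int ma$, $\int(N-m)a$ and $\int\gamma$ is at least $1$. Put $p_*=e^{-3}(\vartheta/K)^K/K!$.

- In the first case, $e^{-m\int a}\le e^{-1}\le1-p_*$.
- In the second case, every upward rate below $n_*$ is at least $\vartheta(N-m)a/K$, and every exit rate is at most $\nu$. The probability of climbing directly to $n_*$ in $j\le K$ steps and staying there is at least $e^{-3}(\vartheta/K)^j/j!\ge p_*$.
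- In the third case, the same bound holds for descending directly to $0$.

A stochastic matrix with a column bounded below by $p_*$ contracts zero-sum vectors by the factor $1-p_*$. Each complete block therefore contributes a factor at most $1-p_*$ to the left side of (20). Hence (20) holds with $\Theta=6\sum_{i\ge0}(1-p_*)^i=6/p_*$.

Finally, induction in (22) gives $c_{k,m}\le(4\Theta+2)^k(2\Theta)^{-m}$. Since $4\Theta+2=C$, the case $m=0$ is the stated bound. $\blacksquare$

### Poisson influx

*Proof of Corollary 5.* Let $\bar N$ be the mean number of ions. Take $N\ge\bar N$ independent ions. Each enters with probability $\bar N/N$, at a time and position drawn from the normalized intensity. Then $a=\alpha/N$. The binomial law converges to the Poisson law in total variation, so the law of the sensor converges as $N\to\infty$.

For all such $N$, we have $\hat h(u,s)\le e^{\int_0^T\alpha}[b(s-u)+\alpha(s)]$. For each $z$, the function $v$ in (16) can thus be chosen independently of $N$. Dominated convergence lets us pass to the limit in each step of (5), and then in the sum (6). This proves Theorem 1 for Poisson influx.

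The proofs of Lemma 6 and Theorems 2 and 3 apply to the limiting recursion, with $Na$ and $(N-m-n)_+a$ replaced by $\alpha$, the remaining $a$ replaced by $0$, and $n_*=K$. Finally, Sections II and III of the SI give $\int_0^Tb\le\mu+\tau$ and $b*a\le(2\mu+\tau)a$ on $[0,T]$, for every release radius. By superposition, $b*\alpha\le(2\mu+\tau)\alpha$. $\blacksquare$

To see that $q<1$ is impossible in (9), take $R=\infty$, no buffers, $K=\theta_0=1$ and $\gamma=k_f=0$. Release a Poisson number of ions at time $0$ and radius $r$. The prefactor in (9) then equals one.

Replacing $(\kappa,\bar N)$ by $(z\kappa,\bar N/z)$ preserves $\alpha$ and multiplies $b$ by $z$. In the modified system, the first attempts form a Poisson process of intensity $\alpha_z=\sum_l(-z)^l\,b^{*l}*\alpha$. Hence

$$
\sum_kz^k\pi_0^{(k)}(t)=\exp\Big(-\int_0^t\alpha_z\Big).
$$

Here $\int_0^\infty b=\mu$. As $t\to\infty$, the Taylor coefficients therefore tend to those of $\exp[-(1+z\mu)^{-1}\int_0^\infty\alpha]$, whose radius of convergence is $1/\mu$. Bound (9) would make that radius at least $1/(q\varepsilon_\infty)$. Section III of the SI gives $\varepsilon_\infty\le\mu(1+\rho/r)$ for this influx, so letting $r\to\infty$ forces $q\ge1$.

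# Supplementary Information

## I. Reduction to diffusion without buffers

Let $G_r(\sigma)$ be the function $g(\sigma,r)$ for unit diffusivity and no buffers. Let $\iota_t$ be the buffer state of an ion, with $\iota_0=0$, and put $\sigma_t=\int_0^tD_{\iota_u}du$. When the sensor is reflecting, the ion performs a reflected Brownian motion evaluated at the independent time $\sigma_t$. Hence

$$
g(t,r)=\mathbb E\big[\mathbf 1_{\iota_t=0}\,G_r(\sigma_t)\big]. \tag{S1}
$$

The Feynman–Kac formula gives $\mathbb E[\mathbf 1_{\iota_t=0}e^{-\lambda\sigma_t}]=[e^{t(\mathsf S-\lambda\mathsf D)}]_{00}$. Expanding $G_r$ in eigenfunctions yields (4).

We need two monotonicity properties. First, two copies of the radial motion can be coupled so that they stay ordered. The probability of lying in a thin layer around the sensor is thus nonincreasing in the starting radius. So are $G_r(\sigma)$ and $g(t,r)$.

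Second, buffer exchange satisfies detailed balance. For $\lambda\ge0$, a diagonal similarity therefore turns $\mathsf S-\lambda\mathsf D$ into a symmetric, negative semidefinite matrix. Thus $[e^{t(\mathsf S-\lambda\mathsf D)}]_{00}$ is a positive combination of nonincreasing exponentials. As a diagonal value of a symmetric heat kernel, $G_\rho(\sigma)$ is a positive mixture of the functions $e^{-\lambda\sigma}$. It follows that $G_\rho$ and $g(\cdot,\rho)$ are nonincreasing.

Together, these properties give $a(s)\le b(s)\le b(s-u)$, that is,

$$
0\le h(u,s)\le b(s-u). \tag{S2}
$$

Next, $\mathbf 1_{\iota_u=0}\,du\le d\sigma_u/D_0$ and $\sigma_t\le D_*t$. By (S1),

$$
\int_0^Tg(t,r)\,dt\le\frac1{D_0}\int_0^{D_*T}G_r(\sigma)\,d\sigma . \tag{S3}
$$

Using also the Markov property of $\iota$, we obtain

$$
\begin{aligned}
\int_0^tg(u,r)\,g(t-u,\rho)\,du
&=\mathbb E\Big[\mathbf 1_{\iota_t=0}\int_0^t\mathbf 1_{\iota_u=0}\,G_r(\sigma_u)\,G_\rho(\sigma_t-\sigma_u)\,du\Big]\\
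&\le\frac1{D_0}\,\mathbb E\big[\mathbf 1_{\iota_t=0}\,(G_\rho*G_r)(\sigma_t)\big].
\end{aligned}\tag{S4}
$$

## II. Finite bouton: proof of Proposition 4(a)

We show that

$$
\int_0^\sigma G_r\le\frac1{4\pi r}+\frac\sigma V,\qquad
(G_\rho*G_r)(\sigma)\le\Big(\frac1{2\pi\rho}+\frac\sigma V\Big)G_r(\sigma). \tag{S5}
$$

By symmetry of the heat kernel, $r\mapsto G_r(\sigma)$ is the concentration produced by a unit mass released on the sensor. Its minimum is $G_R(\sigma)$ and its maximum is $G_\rho(\sigma)$. Thus $G_R\le1/V\le G_\rho$, and $G_R$ is nondecreasing by the maximum principle.

The quantity $-4\pi r^2\partial_r\int_0^\sigma G_r$ is the mass lying beyond radius $r$ at time $\sigma$, so it is at most one. Integrating from $r$ to $R$ gives the first inequality of (S5).

For the second, choose units with $\rho=1$, and put $\hat G_r=4\pi G_r$. The function $y(r)=r\int_0^\infty e^{-p\sigma}\hat G_r(\sigma)\,d\sigma$ satisfies

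$$
y''=py,\qquad y'(1)=y(1)-1,\qquad y'(R)=y(R)/R .
$$

Since $(y')^2-py^2$ does not depend on $r$,

$$
(y(1)-1)^2-p\,y(1)^2=(1-pR^2)\,\big(y(R)/R\big)^2 .
$$

Put $H_r=\hat G_r*\hat G_r$. Inverting the Laplace transform gives, for $\sigma>0$,

$$
H_1-H_1'=2\hat G_1+H_R-R^2H_R'\le2\hat G_1+H_R-H_R' .
$$

The inequality holds because $\hat G_R$, and hence $H_R$, is nondecreasing.

Multiply by $e^{-\sigma}$ and integrate from a given $\sigma$ to infinity. The functions $H_1$ and $H_R$ grow at most linearly, and $\hat G_1$ is nonincreasing. We obtain $H_1\le2\hat G_1+H_R$. Moreover,

$$
H_R(\sigma)\le(4\pi/V)^2\sigma\le(4\pi\sigma/V)\,\hat G_1(\sigma).
$$

This proves the second inequality of (S5) for $r=\rho$. For $r>\rho$, the function $G_r$ is the convolution of $G_\rho$ with the density of the first hitting time of the sensor. Convolving the inequality with that density extends it to all $r$.

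By (S1) and (S3)–(S5), on $[0,T]$ we have

$$
\int_0^Ta\le\frac{\mu\rho}r+\tau,\qquad\int_0^Tb\le\mu+\tau,\qquad b*a\le(2\mu+\tau)\,a .
$$

Together with (S2), these bounds prove part (a). $\blacksquare$

## III. Unbounded domain: proof of Proposition 4(b)

Put $x=r-\rho$. For $R=\infty$, the Laplace transform of $G_r$ is

$$
\tilde G_r(p)=\frac{e^{-x\sqrt p}}{4\pi r(1+\rho\sqrt p)}=\frac1{4\pi\rho r}\int_0^\infty e^{-y/\rho}\,e^{-(x+y)\sqrt p}\,dy .
$$

In particular, $\int_0^\infty G_r=1/(4\pi r)$. The product $\tilde G_\rho\tilde G_r$ is given by the same integral with the extra factor $y/(4\pi\rho^2)$.

Let $Y$ have the probability density $(x+y)e^{-y/\rho}/(\rho r)$ on $y>0$. Its mean is $\rho(1+\rho/r)$. The inverse transform of $e^{-c\sqrt p}$ is $c\,e^{-c^2/4\sigma}/\sqrt{4\pi\sigma^3}$, so

$$
G_r(\sigma)=\frac{\mathbb E\,e^{-(x+Y)^2/4\sigma}}{(4\pi\sigma)^{3/2}},\qquad
(G_\rho*G_r)(\sigma)=\frac{\mathbb E\big[Ye^{-(x+Y)^2/4\sigma}\big]}{4\pi\rho^2\,(4\pi\sigma)^{3/2}} .
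$$

An increasing and a decreasing function of $Y$ have nonpositive covariance. Hence

$$
G_\rho*G_r\le\frac{1+\rho/r}{4\pi\rho}\,G_r .
$$

By (S1), (S3) and (S4), we get $\int_0^\infty a\le\mu\rho/r$, $\int_0^\infty b\le\mu$ and $b*a\le\mu(1+\rho/r)\,a$. Together with (S2), these bounds prove part (b). $\blacksquare$

## IV. Long times in a finite bouton: proof of Proposition 4(c)

In this section, $C$ denotes constants independent of $\kappa$ and of time. Put

$$
E_j(t)=\big[e^{t(\mathsf S-\lambda_j\mathsf D)}\big]_{00},\qquad
E(t)=E_0(t)-E_0(\infty)+\sum_{j\ge1}E_j(t).
$$

The radial eigenproblem is a regular Sturm–Liouville problem. Its eigenfunctions are therefore uniformly bounded, and $\lambda_j$ grows like $j^2$. By (4),

$$
|g(t,r)-g_\infty|\le CE(t)\quad\text{for all }r\in[\rho,R],\qquad g_\infty=E_0(\infty)/V>0.
$$

The argument used for (S3) gives $\int_0^\infty E_j\le1/(D_0\lambda_j)$ for $j\ge1$. Hence $E$ is integrable.

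The function $E$ is a positive combination of exponentials whose decay rates are all at least some $\omega_0>0$. Indeed, $\mathsf S$ is irreducible and $D_0>0$, so the symmetrized matrix $\lambda_1\mathsf D-\mathsf S$ is positive definite. Its eigenvalues can only increase when $\lambda_1$ is replaced by $\lambda_j$. The term $E_0-E_0(\infty)$ adds finitely many positive rates. Consequently, $\bar E(t)=e^{\omega_0t/2}E(t)$ is nonincreasing and integrable.

For $\kappa\le\omega_0/(2g_\infty)$, we have

$$
\int_u^sa\le\frac{\omega_0(s-u)}2+C,\qquad |h(u,s)|\le C\kappa\,[E(s-u)+E(s)].
$$

It follows that $\hat h(u,s)\le C\kappa\bar E(s-u)$. This gives (8) for $f=1$, with a constant of order $\kappa$.

For $f=a$, choose $s_0$ such that $g_\infty/2\le g(s,r)\le2g_\infty$ for $s\ge s_0$. If $s\ge2s_0$, then

$$
\int_0^s\bar E(s-u)\,g(u,r)\,du\le\bar E(s_0)\int_0^{s_0}g(u,r)\,du+2g_\infty\int_0^\infty\bar E\le C\,g(s,r),
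$$

so (8) again holds with a constant of order $\kappa$. If $s\le2s_0$, the same conclusion follows from part (a) with $T=2s_0$. $\blacksquare$
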